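# Exemplar Selection with Circulant Similarity Matrices: A Random Subset Is Hard to Beat

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured similarity matrices, such as Toeplitz and circulant matrices, have been proposed as a way to speed up greedy exemplar selection. We ask whether this structure also permits better exemplars. For circulant matrices a uniformly random subset already attains the greedy ratio $1-1/e$. We show that no quasi-polynomial time algorithm attains $1-1/e+\epsilon$, unless NP has randomized subexponential time algorithms. This holds for symmetric binary circulant matrices, even when a perfect solution is promised, and for cosine similarities among the cyclic shifts of one signal. Under the same assumption, covering $\mathbb Z_n$ by the fewest translates of a given set is hard to approximate within $(\log n)^{1-\alpha}$ for every $\alpha>0$. The same is true of minimum dominating set in circulant graphs. This nearly matches the greedy bound. The reduction uses an encoding from two-server private information retrieval to store a graph coloring so that it can be read at every shift.

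## 1 Introduction

Exemplar selection summarizes $n$ data points by $k$ of them, chosen to maximize the total similarity of the points to their best exemplars. The objective is monotone and submodular, so the greedy algorithm attains a $1-1/e$ fraction of the optimum [13]. For general similarity matrices any better constant is NP-hard [6]. Much subsequent work has therefore concentrated on reaching this ratio faster [12].

Malioutov, Kumar and Yen [10] do so by assuming that the similarity matrix can be multiplied quickly by a vector. Besides low-rank matrices, their examples include Toeplitz, circulant and convolution matrices. Their general guarantee still tends to $1-1/e$, but the hardness result of [6] does not apply to these classes. A circulant matrix has only $n$ parameters, and all of its data points are interchangeable. It is natural to ask whether so much symmetry improves the achievable ratio as well as the running time.

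A binary circulant instance asks for $k$ translates of a set $T$ that cover as much of $\mathbb Z_n$ as possible. Covering by translates has mostly been studied as an extremal problem. Greedy covers the group with at most $(1+\ln|T|)n/|T|$ translates, and some sets need asymptotically that many; see Bollobás, Janson and Riordan [3]. They record a referee's question of whether such sets are connected with the inapproximability of set cover [3, Remark 4.4]. Shparlinski [15] gives efficient constructions of small dominating sets in circulant graphs.

The closest hardness results concern other problems. Clique and coloring are NP-hard on circulant graphs [4]. Maximum coverage by unit boxes is hard to approximate beyond $1-1/e+\epsilon$ in large constant dimension [2], but there the points to be covered can be chosen to encode the instance. We know of no earlier hardness of approximation when every translate is allowed and every group element counts equally.

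We determine the approximation threshold for circulant matrices. It is $1-1/e$, so the random subset baseline, which never reads the matrix, has the best worst-case ratio of any efficient algorithm (Theorem 5.1). We also show that the logarithmic ratio for complete covers has the optimal exponent (Theorem 5.2). The reduction takes randomized subexponential time. These results therefore need an assumption stronger than $\mathrm P\ne\mathrm{NP}$, although weaker than the randomized exponential time hypothesis.

The difficulty is that a gadget placed at one location reappears at every shift, and a single exemplar set must satisfy all of the copies. We combine three existing ideas to overcome it. Representing solutions by graphs of functions, and stacking many tiles into one, are techniques from exact tiling problems, as in Greenfeld and Tao [9]. Our encoding is a variant of the retrieval scheme of Dvir and Gopi [5], built from intersection matrices in the style of [1, 8]. To control arbitrary exemplar sets, we adapt the consistency checks of Feige and Kilian [7], together with independent random sets in the spirit of the partition systems of [6].

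Section 2 gives background. Section 3 describes the reduction and Section 4 analyzes it. Section 5 derives the hardness results.

## 2 Background: exemplars and translates

Let $S_{ij}=s(i-j)$, where $s:\mathbb Z_n\to\mathbb R_{\ge0}$ is given as a list of $n$ numbers. The problem is to maximize

$$f(A)=\sum_{i\in\mathbb Z_n}\max_{j\in A}S_{ij}\qquad\text{subject to } |A|\le k. \tag{1}$$

With $T_\lambda=\{x:s(x)>\lambda\}$ we have $f(A)=\int_0^\infty|A+T_\lambda|\,d\lambda$. Every feasible $A$ has $|A+T_\lambda|\le\min(n,k|T_\lambda|)$. If $A$ consists of $k$ independent uniform points, then

$$\mathbf E|A+T_\lambda|=n\big(1-(1-|T_\lambda|/n)^k\big)\ge(1-1/e)\min(n,k|T_\lambda|).$$

This standard calculation shows that a random subset attains ratio $1-1/e$ in expectation.

Our hardness results use the following assumption.

**Assumption H.** No bounded-error randomized algorithm decides 3SAT on formulas of length $N$ in time $2^{N^{o(1)}}$.

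We use two published results.

- **Gap 3-coloring [14].** There is a constant $\gamma>0$ for which it is NP-hard to distinguish 3-colorable graphs from *far* graphs, in which every 3-coloring makes at least a $\gamma$ fraction of the edges monochromatic.
- **Bounded differences [11].** Suppose a function of independent variables changes by at most $c_l$ when the $l$-th variable changes. Then a deviation of at least $\tau$ from its mean, in either specified direction, has probability at most $\exp(-2\tau^2/\sum_l c_l^2)$.

A *random tile* is a random subset $T$ of a finite abelian group $G$. Its *density* is $\mathbf E|T|/|G|$. For $A\subseteq G$ define the expected covered and uncovered fractions

$$c_T(A)=\mathbf E|A+T|/|G|,\qquad u_T(A)=1-c_T(A).$$

Adding an element to $A$ raises $c_T(A)$ by at most the density.

A *shifted copy* of $T$ is an independent copy translated by an independent uniform element of $G$. With a shifted copy, each fixed point is covered with probability exactly $c_T(A)$. We call $A$ a *two-sided cover* if $A+T=(-A)+T=G$ for every outcome of $T$. This property passes to shifted copies.

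## 3 A circulant similarity matrix from a graph

The input is a graph with at least one edge and an integer $B\ge1$. The vertices and edges together are called *items*, and their number is $\nu\ge16$. We will control all exemplar sets of size up to $Bk$.

Fix a rational $\epsilon\in(0,1/2]$, and put

$$\zeta=\epsilon^2/100,\qquad \eta=\gamma/6000.$$

Choose an integer $t$ with $(1-\eta)^t\le\zeta^2/2$, and then a prime $p\ge\max(10^5,64t/\zeta)$. These are constants, and $O(\cdot)$ may depend on them.

### 3.1 An encoding that can be read at every shift

Let $\theta\ge2$ be the least integer with $(\theta^2)^{\theta^2}\ge\nu$. Let $q_1$ and $q_2$ be the least powers of $2$ and of $p$ that exceed $\theta$, and put $w=q_1q_2-1$. Since $\binom{w^2}{w}\ge w^w\ge\nu$, we can assign distinct $w$-element sets $W_i\subseteq[w^2]$ to the items.

Let $h_i$ be the vector over $\mathbb F_2$, indexed by the $(q_1-1)$-subsets of $[w^2]$, that indicates which of them lie in $W_i$. Define $v_i$ over $\mathbb F_p$ in the same way, using $(q_2-1)$-subsets. Pad the vectors with zeros to a common length $d$, and set

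$$X=\mathbb F_2^d,\qquad Y=\mathbb F_p^d,\qquad H=X\times Y.$$

A *table* is a function $\phi:X\to Y$. We encode $\sigma\in\mathbb F_p^\nu$ by the table

$$\phi_\sigma(x)=\tfrac12\sum_j\sigma_j(-1)^{\langle x,h_j\rangle}v_j.$$

The *reading* of item $i$ from a table $\phi$ at position $x$ is

$$\delta_i(\phi,x)=\langle v_i,\ \phi(x+h_i)-\phi(x)\rangle\in\mathbb F_p.$$

We will see that $\delta_i(\phi_\sigma,x)=\pm\sigma_i$ at every position.

Write elements of $H^r$ as $(x,y)$ with $x\in X^r$ and $y\in Y^r$. A *table set* is a set of the form

$$\Gamma(\phi_1,\dots,\phi_r)=\{(x,y):y_l=\phi_l(x_l)\text{ for all }l\}.$$

It has $|X|^r$ elements. We write $\Gamma^r(\phi)$ when all the tables equal $\phi$. Since $X$ has exponent two, $-\Gamma^r(\phi)=\Gamma^r(-\phi)$.

### 3.2 A tile that tests a coloring

The sign of a reading depends on the position, so the test must ignore signs. We use the fact that the eight subset sums of $\pm\frac12,\pm\frac14,\pm\frac18$ are equally spaced modulo one, for every choice of signs. The three magnitudes serve as colors.

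Let $b=\lceil p/8\rceil+3$ and $\Lambda=\{0,\dots,b-1\}\subseteq\mathbb F_p$. Choose a uniform edge $i_3$, with endpoints $i_1,i_2$ in a fixed order. Independently choose a uniform ordering $(r_0,r_1,r_2,r_3)$ of $\{1,2,3,4\}$. Define

$$T_0=\Big\{(x,y)\in H^4:\ x_{r_0}=0,\quad x_{r_l}\in\{0,h_{i_l}\}\ (l=1,2,3),\quad \sum_{l=1}^3\langle v_{i_l},y_{r_l}\rangle\in\Lambda\Big\}.$$

Let $T_1\subseteq H^{4t}$ be the Cartesian product of $t$ independent copies of $T_0$.

### 3.3 From table sets to arbitrary exemplar sets

The tile $T_1$ is designed to test table sets. To handle all sets, we hide its coordinates among many others. Let $m\ge2$ be the least integer with

$$\frac{2+\log_2m}{m}\le\frac{\zeta^2}{32tB}. \tag{2}$$

Thus $m=O(B\log 2B)$. Put

$$R=m+4t-1,\qquad G=H^R,\qquad k=|X|^R.$$

Choose a uniform ordered tuple $I$ of $4t$ distinct coordinates in $[R]$. Choose $j$ uniformly from $\{0,\dots,m-1\}$, and let $J$ be a uniform $j$-subset of the remaining $m-1$ coordinates. For every $\omega\in Y^J$ draw an independent shifted copy $T_1^\omega$ of $T_1$. Define

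$$T_2=\{(x,y)\in G:\ x_r=0\text{ for all }r\notin I,\quad (x,y)_I\in T_1^{y_J}\}.$$

Exemplars whose $y$-coordinates disagree on $J$ use independent copies of $T_1$, which prevents them from coordinating their coverage.

### 3.4 One tile in a cyclic group

Write $G=\prod_{l=1}^D\mathbb Z_{p_l}$, where $D=2dR$ and each $p_l\in\{2,p\}$. Let $n_1,\dots,n_D$ be the first $D$ primes that are at least $6pD/\zeta^2$. The group $G'=\prod_l\mathbb Z_{n_l}$ is cyclic.

Let $\pi:\mathbb Z^D\to G$ and $\pi':\mathbb Z^D\to G'$ be coordinatewise reduction, and let $Q=\mathbb Z^D\cap\prod_l[-p,n_l+p)$. Using a shifted copy of $T_2$, define

$$T_3=\pi'\big(Q\cap\pi^{-1}(T_2)\big).$$

Algorithm 1 stacks many samples of $T_3$ into a single set.

**Algorithm 1: Circulant instance**

1. Set $M=\lceil100\cdot9^B Bk|G'|/\epsilon\rceil$ and choose a prime $P\in[M^4,2M^4]$.
2. For $z=1,\dots,(P-1)/2$, draw an independent shifted copy $T^{(z)}$ of $T_3$, and set $T^{(-z)}=-T^{(z)}$.
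3. Set $T^{(0)}=G'$ and $T=\bigcup_{z\in\mathbb Z_P}T^{(z)}\times\{z\}$.
4. Identify $G'\times\mathbb Z_P$ with $\mathbb Z_n$, where $n=|G'|P$. Output $k$ and $S_{ij}=1_T(i-j)$.

By construction $T=-T$ and $0\in T$. Hence $S$ is symmetric with unit diagonal.

## 4 Theoretical analysis

We first establish a gap for table sets. We then extend it to arbitrary sets, and finally transfer it to the output of Algorithm 1.

### 4.1 Guarantees for table sets

**Lemma 4.1.** *We have $d\le\exp(O(\sqrt{\log\nu\log\log\nu}))$. The vectors $h_i,v_i$ are nonzero, and $\delta_i(\phi_\sigma,x)\in\{\sigma_i,-\sigma_i\}$ for all $\sigma,i,x$.*

*Proof.* We have $w\le2p\theta^2$ and $d\le w^{2p\theta}$, so $\log d=O(\theta\log\theta)$. Minimality of $\theta$ gives $\theta^2\log\theta=O(\log\nu)$, which proves the bound on $d$.

Put $a=|W_i\cap W_j|$. By Lucas' theorem, $\langle h_i,h_j\rangle=\binom a{q_1-1}\bmod2$ equals one if $a\equiv-1\pmod{q_1}$, and zero otherwise. Likewise $\langle v_i,v_j\rangle$ equals one if $a\equiv-1\pmod{q_2}$, and zero otherwise. Both are nonzero exactly when $a=w$, that is, when $i=j$. Therefore

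$$\delta_i(\phi_\sigma,x)=\tfrac12\sum_j\sigma_j(-1)^{\langle x,h_j\rangle}\big((-1)^{\langle h_i,h_j\rangle}-1\big)\langle v_i,v_j\rangle=-(-1)^{\langle x,h_i\rangle}\sigma_i.\qquad\square$$

For $a\in\mathbb F_p^3$ let $U(a)=\Lambda+\{0,a_1\}+\{0,a_2\}+\{0,a_3\}$. Let $a_1^*,a_2^*,a_3^*$ be integers nearest to $p/2,p/4,p/8$.

**Lemma 4.2.** *(a) If $a$ is obtained from $a^*$ by permuting entries and changing signs, then $U(a)=\mathbb F_p$.*

*(b) There is a map $\mathrm{col}:\mathbb F_p\to\{1,2,4\}$ such that $|U(a)|\le(1-1/250)p$ whenever the colors of $a_1,a_2,a_3$ are not all distinct.*

*Proof.* (a) Changing a sign only translates $U(a)$, so take $a=a^*$. Its subset sums lie within $3/2$ of $0,p/8,\dots,7p/8$. Cyclically consecutive sums differ by at most $p/8+3\le b$, so the eight arcs cover $\mathbb F_p$.

(b) For $j\in\{1,2,4\}$ let $E_j=\{y:|\cos(\pi jy/p)|<1/4\}$. If $|\cos\xi|<1/4$, then $|\cos2\xi|>7/8$ and $|\cos4\xi|>17/32$. The three sets are therefore disjoint. Give color $j$ to $E_j$, and color all other elements $1$.

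If the colors of $a_1,a_2,a_3$ are not all distinct, then some $E_j$ contains none of them. Fix this $j$ and consider

$$\Phi=\sum_{\omega\in\{0,1\}^3}1_{\Lambda+\omega\cdot a}.$$

Normalize Fourier coefficients as averages over $\mathbb F_p$. Since $1/8\le b/p\le1/8+4/p$,

$$|\widehat{1_\Lambda}(j)|\ge\frac{|\sin(\pi jb/p)|}{\pi j}\ge0.079,\qquad |\widehat\Phi(j)|=|\widehat{1_\Lambda}(j)|\prod_{l=1}^3 2|\cos(\pi ja_l/p)|\ge\frac{0.079}8.$$

Let $u=1-|U(a)|/p$. The function $\Phi$ takes nonnegative integer values and has mean $8b/p$. Hence

$$|\widehat\Phi(j)|\le\mathbf E|\Phi-1|=\frac{8b}p-1+2u\le\frac{32}p+2u.$$

As $p\ge10^5$, this gives $u\ge1/250$. $\square$

**Lemma 4.3.** *The density of $T_1$ is $\rho/|X|^{4t}$, where $\rho\le1+\zeta$. If the graph is 3-colorable, some $\Gamma^{4t}(\phi)$ is a two-sided cover for $T_1$. If the graph is far, then $c_{T_1}(\Gamma)\le\zeta^2/2$ for every table set $\Gamma$.*

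*Proof.* The density of $T_0$ is $(8b/p)/|X|^4$. Thus $\rho=(8b/p)^t\le e^{32t/p}\le1+\zeta$.

By the definition of $T_0$, a point $(x,y)$ lies in $\Gamma(\phi_1,\dots,\phi_4)+T_0$ exactly when

$$\sum_{l=1}^3\langle v_{i_l},\ y_{r_l}-\phi_{r_l}(x_{r_l})\rangle\in U(a),\qquad\text{where } a_l=\delta_{i_l}(\phi_{r_l},x_{r_l}). \tag{3}$$

For fixed $x$ and uniform $y$, the sum on the left is uniform in $\mathbb F_p$.

Given a proper coloring with colors $1,2,3$, assign each edge the color missing from its endpoints. Set $\sigma_i=a^*_c$ when item $i$ has color $c$. By Lemmas 4.1 and 4.2(a), condition (3) always holds if all four tables equal $\phi_\sigma$, or all equal $-\phi_\sigma$. Taking products gives a two-sided cover for $T_1$.

Now suppose the graph is far. Fix any four tables and any $x\in X^4$, and define four colorings of the items by $\kappa_r(i)=\mathrm{col}(\delta_i(\phi_r,x_r))$. At least a $\gamma$ fraction of the edges have $\kappa_1(i_1)=\kappa_1(i_2)$. For such an edge consider the triples

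$$(\kappa_3(i_1),\kappa_1(i_2),\kappa_4(i_3)),\quad(\kappa_3(i_1),\kappa_2(i_2),\kappa_4(i_3)),\quad(\kappa_1(i_1),\kappa_2(i_2),\kappa_4(i_3)).$$

If the first two each have distinct entries, then $\kappa_1(i_2)=\kappa_2(i_2)$, so the third has a repeated entry. Thus at least one of the 24 orderings produces a repeated color.

By (3) and Lemma 4.2(b), every table set has $u_{T_0}\ge\gamma/(24\cdot250)=\eta$. A table set in $H^{4t}$ is a product of $t$ table sets in $H^4$. Independence gives $c_{T_1}\le(1-\eta)^t\le\zeta^2/2$. $\square$

### 4.2 Guarantees for arbitrary sets

The next lemma is the main step. It shows that for a far graph, no set covers much more than independent random exemplars would.

**Lemma 4.4.** *The density of $T_2$ is $\rho/k$. If the graph is 3-colorable, then $T_2$ has a two-sided cover of size $k$. If the graph is far, then every $A\subseteq G$ with $|A|=\beta k\le2Bk$ satisfies*

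$$u_{T_2}(A)\ge(1-\zeta)\exp\Big(-\frac{\rho\beta}{(1-\zeta)^2}\Big). \tag{4}$$

*Proof.* The density is $|X|^{-(R-4t)}\cdot\rho/|X|^{4t}=\rho/k$.

In the colorable case take $A=\Gamma^R(\phi)$, with $\phi$ from Lemma 4.3. To cover a point $g$, choose $a\in A$ to have the same $x$-coordinates as $g$ outside $I$. This determines $\omega=y_J(g)-y_J(a)$. By Lemma 4.3 we can choose the remaining coordinates so that $g_I-a_I\in T_1^\omega$. The same argument applies to $-A$.

Now let the graph be far and let $A$ be arbitrary.

*Step 1: independent classes.* Given $I$ and $J$, partition $A$ into *fibers* according to the $x$-coordinates outside $I$. Partition each fiber into *classes* according to $y_J$. For a class $C$, let $C_I$ be its projection to $I$, and put

$$c_C=c_{T_1}(C_I)\le\rho|C|/|X|^{4t}.$$

Choose a uniform $g\in G$. Only the fiber $F$ matching its $x$-coordinates outside $I$ can cover it. Distinct classes of $F$ use independent shifted copies of $T_1$, so

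$$u_{T_2}(A)=\mathbf E_{I,J,g}\prod_{C\subseteq F}(1-c_C), \tag{5}$$

where the product is over classes. Put $\lambda=\sum_{C\subseteq F}c_C$ and $\mu=\max_{C\subseteq F}c_C$, both zero if $F$ is empty. Each fiber is selected with probability $|X|^{4t}/k$, and therefore $\mathbf E\lambda\le\rho\beta$. We will show that $\mathbf E\mu\le\zeta^2$.

*Step 2: comparison with table sets.* In each nonempty fiber $F$ choose a class $C_F$ maximizing $c_C$. For $r\in I$ and $\xi\in X$, let $\phi_{F,r}(\xi)$ be a most frequent value of $y_r$ among the elements of $C_F$ with $x_r=\xi$. Choose it arbitrarily if there are none.

Call $a\in C_F$ *$r$-deviant* if $y_r(a)\ne\phi_{F,r}(x_r(a))$. The elements of $C_F$ that are not deviant for any $r$ project into a table set. Let $Z$ be the number of pairs $(a,r)$ with $a$ being $r$-deviant, counted over all fibers. Lemma 4.3 gives

$$\mathbf E\mu\le\frac{\zeta^2}2+\frac\rho k\,\mathbf EZ. \tag{6}$$

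*Step 3: few elements are deviant.* Fix one of the $4t$ positions in the tuple $I$. Let $r$ be its entry, and condition on the tuple $I'$ of the other entries. Partition $A$ into *cells* according to the $x$-coordinates outside $I'$. For $K\subseteq[R]\setminus I'$, let $N_a(K)$ be the number of elements in the cell of $a$ that agree with $a$ on $y_K$.

For $a\in C_F$, the elements counted by $N_a(J)$ are exactly the elements of $C_F$ with $x_r=x_r(a)$. A value other than the chosen most frequent one occurs in at most half of them. Hence every $r$-deviant $a$ satisfies

$$N_a(J\cup\{r\})\le N_a(J)/2. \tag{7}$$

Each cell lies in a single fiber $F$. If it meets $C_F$ at $a$, the intersection has size $N_a(J)$, while the cell has size $N_a(\emptyset)$. Summing over cells, at most $|A|/m$ elements of the chosen classes have $N_a(J)<N_a(\emptyset)/m$.

To count the other deviant elements, note that exactly $m$ coordinates lie outside $I'$. We can generate $(J,r)$ by ordering them uniformly, choosing $j$ uniformly in $\{0,\dots,m-1\}$, and taking $J$ to be the first $j$ coordinates and $r$ the next one.

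For a fixed $a$ and a fixed ordering, $N_a(J)$ is nonincreasing in $j$. It can drop by a factor of two or more, starting from a value at least $N_a(\emptyset)/m$, at most $1+\log_2m$ times. So the probability that both (7) and $N_a(J)\ge N_a(\emptyset)/m$ hold is at most $(1+\log_2m)/m$.

Summing over elements and positions gives

$$\mathbf EZ\le4t\,|A|\,\frac{2+\log_2m}m.$$

Together with (2), (6), $\rho\le2$ and $\beta\le2B$, this yields $\mathbf E\mu\le\zeta^2$.

*Step 4: conclusion.* By Markov's inequality, the event $\mathcal E=\{\mu\le\zeta\}$ has probability at least $1-\zeta$. Hence $\mathbf E[\lambda\mid\mathcal E]\le\rho\beta/(1-\zeta)$. For $0\le c\le\zeta$ we have $1-c\ge e^{-c/(1-\zeta)}$, so on $\mathcal E$ the product in (5) is at least $e^{-\lambda/(1-\zeta)}$. Jensen's inequality, conditional on $\mathcal E$, gives (4). $\square$

### 4.3 Guarantees for the circulant matrix

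**Lemma 4.5.** *The density of $T_3$ is at most $(1+2\zeta)/k$. If the graph is 3-colorable, then $T_3$ has a two-sided cover of size $k$. If the graph is far, then every $A\subseteq G'$ with $|A|\le Bk$ satisfies*

$$u_{T_3}(A)\ge\exp\big(-(1+\epsilon)|A|/k\big). \tag{8}$$

*Proof.* Let $Q_0=\mathbb Z^D\cap\prod_l[0,p_l)$ and $Q'=\mathbb Z^D\cap\prod_l[-2p,n_l+p)$. The choice of primes gives

$$|Q|\le|Q'|=|G'|\prod_l(1+3p/n_l)\le(1+\zeta^2)|G'|.$$

The density is therefore at most $(1+\zeta^2)\rho/k\le(1+2\zeta)/k$.

Lift a two-sided cover for $T_2$ to $\tilde A\subseteq Q_0$. For any integer vector $z\in\prod_l[0,n_l)$, some $a\in\tilde A$ has $\pi(z-a)\in T_2$, and some $a'\in\tilde A$ has $\pi(z+a')\in T_2$. Both $z-a$ and $z+a'$ lie in $Q$. Thus $\pi'(\tilde A)$ is a two-sided cover for $T_3$.

Now let the graph be far, and let $|A|=\beta k>0$. Write a uniform point of $G'$ as $g+\pi'(v)$, with $g\in G'$ and $v\in Q_0$ independent and uniform. Put

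$$L_g=\{z\in Q':\pi'(z)\in g-A\}.$$

If the point is covered, there is $z'\in Q$ with $\pi(z')\in T_2$ and $z'-v\in L_g$. Then $\pi(v)\in-\pi(L_g)+T_2$. Since $\pi(v)$ is uniform in $G$,

$$u_{T_3}(A)\ge\mathbf E_g\,u_{T_2}(-\pi(L_g)).$$

We always have $|L_g|\ge|A|$, and $\mathbf E|L_g|=|A||Q'|/|G'|\le(1+\zeta^2)|A|$. By Markov's inequality applied to $|L_g|-|A|$, we have $|L_g|\le(1+\zeta)|A|$ with probability at least $1-\zeta$. Lemma 4.4 now gives

$$-\ln u_{T_3}(A)\le-2\ln(1-\zeta)+\beta\frac{(1+\zeta)^2}{(1-\zeta)^2}\le3\zeta+(1+5\zeta)\beta.$$

For $\beta\ge\epsilon/4$ this is at most $(1+\epsilon)\beta$.

For $\beta<\epsilon/4$, the density bound gives $c_{T_3}(A)\le(1+2\zeta)\beta\le\epsilon/3$. In that case

$$-\ln u_{T_3}(A)\le\frac{(1+2\zeta)\beta}{1-\epsilon/3}\le(1+\epsilon)\beta.\qquad\square$$

The bound (8) is multiplicative in the sizes of sets. This is why spreading the exemplars over different layers of the stack does not help.

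**Theorem 4.1.** *Let $\Delta=\exp(C\sqrt{\log\nu\log\log\nu})$, where $C$ is a sufficiently large constant depending on $\epsilon$. Algorithm 1 runs in time polynomial in $n+\nu$, and*

$$\log n\le\Delta\,B\log^2(2B).$$

*With probability at least $0.99$ its output has the following properties.*

*(i) $|T|\le(1+\epsilon)n/k$, and every eigenvalue of $S$ is at least $-\epsilon n/k$.*

*(ii) If the graph is 3-colorable, then $A+T=\mathbb Z_n$ for some $A$ of size $k$.*

*(iii) If the graph is far, then every $A$ with $|A|\le Bk$ satisfies*

$$|\mathbb Z_n\setminus(A+T)|\ge(1-\epsilon)\,e^{-(1+\epsilon)|A|/k}\,n.$$

*Proof.* We have $D=O(dB\log2B)$, and the primes $n_l$ are polynomially bounded in $D$. Also $k\le|G|\le|G'|$. Hence $\log n=O(\log|G'|+B)=O(D\log D)$, and Lemma 4.1 gives the size bound. Each tile can be sampled by enumerating sets of size polynomial in $n$.

For (ii), take $A\times\{0\}$, where $A$ is the two-sided cover from Lemma 4.5. It covers layer $-z$ as well as layer $z$, because $A-T^{(z)}=-((-A)+T^{(z)})=G'$.

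For (iii), put $K=Bk$ and fix $A$ with $|A|\le K$. Write $A=\bigcup_{a\in W}A_a\times\{a\}$, where $W\subseteq\mathbb Z_P$ indexes the nonempty layers. The covered part of layer $z$ is

$$\bigcup_{a\in W}\big(A_a+T^{(z-a)}\big).$$

All but at most $K^2$ values of $z$ satisfy $2z\notin W+W$. For such $z$ the indices $z-a$ are nonzero, and no two are equal or opposite. The corresponding tiles are then independent shifted copies of $T_3$ or $-T_3$.

Since $u_{-T_3}(A_a)=u_{T_3}(-A_a)$, the bound (8) applies to both. Each point of such a layer is therefore uncovered with probability at least

$$\prod_{a\in W}e^{-(1+\epsilon)|A_a|/k}=e^{-(1+\epsilon)|A|/k}=:u_A\ge e^{-2B}.$$

As $K^2/P\le\epsilon/2$, the expected uncovered fraction of the group is at least $(1-\epsilon/2)u_A$.

Resampling one pair $T^{(z)},T^{(-z)}$ affects at most $2K$ layers, and so changes this fraction by at most $2K/P$. Take $\tau=\epsilon e^{-2B}/2$. By bounded differences, the fraction is below $(1-\epsilon)u_A$ with probability at most

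$$\exp(-\tau^2P/K^2)\le e^{-M^2}.$$

Since $K\le M/100$ and $n\le2M^5$, there are at most $(n+1)^K\le e^{M^2/2}$ choices of $A$. Thus (iii) fails with probability at most $e^{-M^2/2}$.

For (i), the eigenvalues of $S$ are the real numbers $\lambda_\chi=\sum_{g\in T}\chi(g)$, one for each character $\chi$. The trivial character gives $|T|$. Every point outside layer zero lies in $T$ with the same probability $\rho'/k$, where $\rho'\le1+\epsilon/2$. Hence $\mathbf E\lambda_\chi$ is within $|G'|\le\epsilon n/(4k)$ of $\rho'n/k$ for the trivial character, and within the same distance of zero for every other character.

Resampling one pair of layers changes $\lambda_\chi$ by at most $4|G'|$. Consequently

$$\Pr\Big[|\lambda_\chi-\mathbf E\lambda_\chi|>\frac{\epsilon n}{4k}\Big]\le2\exp\Big(-\frac{\epsilon^2P}{64k^2}\Big)\le2e^{-M^2}.$$

A union bound over the $n$ characters proves (i). The total failure probability is at most $e^{-M^2/2}+4M^5e^{-M^2}<0.01$. $\square$

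## 5 Consequences for structured similarity matrices

An algorithm is *quasi-polynomial* if it runs in time $\exp((\log n)^{O(1)})$. When $\log n=\nu^{o(1)}$, both the reduction and such an algorithm take time $2^{\nu^{o(1)}}$. Using them to distinguish colorable graphs from far graphs would therefore contradict Assumption H.

### 5.1 Exemplar selection

**Theorem 5.1.** *Under Assumption H, for every fixed $\alpha>0$, no randomized quasi-polynomial algorithm attains expected ratio $1-1/e+\alpha$ for problem (1). This holds on each of the following classes:*

*(a) symmetric binary circulant matrices with unit diagonal, with the promise that the optimum is $n$;*

*(b) entrywise nonnegative Gram matrices of the $n$ cyclic shifts of a unit vector in $\mathbb R^n$.*

*Proof.* We may assume $\alpha$ is rational and less than one. Apply Theorem 4.1 with $B=1$ and $\epsilon=\alpha/8$, so that $\log n=\nu^{o(1)}$. For a colorable graph the optimum is $n$. For a far graph it is at most

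$$\big(1-(1-\epsilon)e^{-1-\epsilon}\big)n\le(1-1/e+\epsilon)n.$$

An algorithm with the stated expected ratio attains ratio $1-1/e+\alpha/2$ with probability at least $\alpha/2$. Run it $O(1/\alpha)$ times, stopping each run at its time bound, and evaluate the feasible outputs. This distinguishes the two cases and proves (a).

For (b), put $S'=S+(\epsilon n/k)\,\mathrm{Id}$. By Theorem 4.1(i) it is positive semidefinite. The diagonal entries of $S$ are row maxima, so the objective for $S'$ is exactly $f(A)+\epsilon n|A|/k$. Its optimum is at least $n$ in the colorable case and at most $(1-1/e+2\epsilon)n$ in the far case. The same test distinguishes the two.

Finally, rescale $S'$ to have unit diagonal, which does not change ratios. Its positive semidefinite square root is a real symmetric circulant matrix. The columns of that square root are the cyclic shifts of a unit vector, and their Gram matrix is the rescaled $S'$. $\square$

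Circulant matrices are Toeplitz, and they are the matrices of cyclic convolutions. Reversing the rows gives a Hankel matrix with the same objective. Under Assumption H, the greedy ratio $1-1/e$ is therefore optimal for each of these classes. In particular, the limiting ratio in [10] cannot be improved for the Toeplitz, circulant and convolution matrices proposed there.

### 5.2 Covering every data point

**Theorem 5.2.** *Under Assumption H, for every fixed $\alpha\in(0,1)$, no bounded-error randomized quasi-polynomial algorithm finds a cover of $\mathbb Z_n$ by translates of a given set whose size is within a factor $(\log n)^{1-\alpha}$ of the minimum. The same holds for minimum dominating set in undirected circulant graphs.*

*Proof.* Apply Theorem 4.1 with $\epsilon=1/2$ and $B=\lceil\Delta^{2/\alpha}\rceil$. For large $\nu$,

$$\log n\le B^{1+\alpha/2}\log^2(2B)\le B^{1+\alpha}=\nu^{o(1)},$$

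and hence $(\log n)^{1-\alpha}\le B$. For a colorable graph the algorithm would return a cover of size at most $Bk$. For a far graph no such cover exists, by (iii).

Since $T=-T$ and $0\in T$, the covers are exactly the dominating sets of the circulant graph with connection set $T\setminus\{0\}$. $\square$

Greedy attains ratio $1+\ln n$ [3, Corollary 3.2], so the exponent of the logarithm in Theorem 5.2 is optimal.

## 6 Concluding Remarks

Circulant structure makes matrix-vector products cheap and gives random exemplars the greedy guarantee. Under Assumption H, no efficient algorithm improves that guarantee by any constant, even for positive semidefinite similarities. This is a worst-case statement, and it leaves room for large gains over random subsets on particular data.

We have not proved NP-hardness. For fixed $B$ the reduction has size $\exp(O(d\log d))$, so its superpolynomial size comes mainly from the dimension $d$ in Lemma 4.1. Shorter encodings with the same reading property would weaken the required assumption. Two questions remain open: whether a polynomial-time reduction exists, and whether the covering threshold is a constant multiple of $\ln n$.
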